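\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{{\bf 1}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\cl}{\mathcal L}
\newcommand{\cn}{\mathcal N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Self-organized criticality of the peeling algorithm]{Self-organized criticality of the peeling denoising algorithm in a Gaussian dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

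\begin{abstract}
In an orthonormal basis, the peeling algorithm converges geometrically, except at one critical value of its thresholding constant. We study it in a Gaussian dictionary, where it is known as stagewise orthogonal matching pursuit, and prove that it is then critical for every value of the constant which does not make the threshold collapse. The final state obeys a law with no parameter: about $d\ep^2$ atoms lie within a relative distance $\ep$ of the threshold, $d$ being the dimension of the residual space. We also show that the threshold converges at rate $1/k$ and that, for noise plus a strong sparse signal in $\R^N$, the algorithm stops after $N^{1/2+o(1)}$ steps. In these two statements the lower bounds hold whenever there is no collapse, and the upper bounds hold if the dictionary is undercomplete or the constant is large enough.
\end{abstract}
\maketitle

\section{Introduction}

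Thresholding methods require a noise level, which is seldom known in practice. The \emph{peeling} algorithm of \cite{CW,HP}, further developed in \cite{AFS,RHLW}, estimates it from the current residual, extracts whatever stands out at that level, and starts again. Given an observation $z\in\R^N$, atoms $a_1,\dots,a_p\in\R^N$ and a constant $F>0$, one sets $n_0=z$ and $S_0=\emptyset$, and step $k\ge0$ reads:
\begin{enumerate}
\item Compute the threshold $T_k=F\|n_k\|/\sqrt N$.
\item Select $J_k=\{j\notin S_k;\,|\langle a_j,n_k\rangle|\ge T_k\}$, and set $S_{k+1}=S_k\cup J_k$.
\item Let $n_{k+1}$ be the projection of $z$ onto $\{a_j;\,j\in S_{k+1}\}^\perp$.
\end{enumerate}
The procedure stops at the first index $K$ such that $J_K=\emptyset$ or $n_K=0$. Its final threshold is $T_f=T_K$, and the denoised signal is $z-n_K$.

\smallskip

The case of an orthonormal wavelet basis has been analyzed by Lacaux, Muller, Ranta and Tindel \cite{LMRT}. The squared thresholds then iterate a scalar map, whose limit has a tangent fixed point at a critical value $F=F_c$. For $F<F_c$ the threshold collapses to $0$. For $F>F_c$ it converges geometrically, so that $O(\log N)$ steps are enough. Slow convergence can only occur at the isolated value $F_c$, which is left aside in \cite{LMRT}.

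\smallskip

Peeling was however conceived in \cite{CW} for redundant families of waveforms, and one would like to know whether this picture survives without orthogonality. For random atoms, steps (1)--(3) form the stagewise orthogonal matching pursuit of Donoho, Tsaig, Drori and Starck \cite{DTDS}, who describe a fixed number of steps through conditioned Gaussian sequences. Related thresholded pursuits are studied in \cite{FR,Jo} with $F$ of order $\sqrt{\log p}$, so that no spurious atom is selected. To our knowledge, neither the stopping time nor the final state has been determined for a fixed $F$. We shall do so in the following model.

\begin{hypothesis}\label{hyp:model}
We have $p/N\to\ka\in(0,\infty)$, the atoms are i.i.d. centered Gaussian vectors with covariance $N^{-1}\mathrm{Id}$, and
$$
z=\sum_{j\le p}x_ja_j+w,
$$
where $w$ is an independent standard Gaussian vector. The coefficients $x_j$ are deterministic, $\sum_jx_j^2\le C_xN$ for a constant $C_x$, and $\sum_j\min(x_j^2,\log N)=o(N)$.
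\end{hypothesis}

This covers all signals with a bounded signal to noise ratio and $o(N/\log N)$ nonzero coefficients. By rotation invariance, the case $x=0$ also describes any $z\neq0$ independent of the atoms. Call $I=\{j;\,x_j^2\ge16(1+C_x)\log N\}$ the set of \emph{strong} coefficients, and set
$$
\ce=\log N+\sum_{j\notin I}x_j^2=o(N),\qquad r_N=\sqrt{\ce/N}\,\log(N/\ce).
$$
If all the nonzero coefficients are strong, $r_N$ is of order $N^{-1/2}(\log N)^{3/2}$. Writing $\vp$ for the standard Gaussian density, our two main results are as follows.

\smallskip

\noindent\textbf{(1)} \emph{Whenever the algorithm does not collapse, it ends in a critical state} (Theorem \ref{thm:A}). Let $d=N-|S_K|$. For all $\ka$ and $F$, and for $r_N\ll\ep\ll1$,
\begin{equation}\label{eq:law}
\cn(\ep):=\#\{j;\,|\langle a_j,n_K\rangle|\ge(1-\ep)T_f\}\sim d\,\ep^2 .
\end{equation}
In a basis this number is of order $N\ep$. Furthermore, $T_k/T_f-1$ is at least of order $1/k$ during a number of steps of order $1/r_N$.

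\smallskip

\noindent\textbf{(2)} \emph{These rates are sharp} (Theorem \ref{thm:B}). Suppose that $\ka<1$, or that $F\ge1$ and $\ka F^3\vp(F)$ is below an absolute constant. Then there is no collapse, and $T_k/T_f-1$ is exactly of order $1/k$ during those steps. If all the nonzero coefficients are strong, then with high probability
$$
c\sqrt N(\log N)^{-3/2}\le K\le C\sqrt N(\log N)^{3/2}.
$$

\smallskip

The mechanism can be explained in a few words. Selecting $m$ atoms moves each of the other normalized correlations by about $\sqrt{m/N}$. If these had a positive density at the threshold, about $\sqrt{mN}\gg m$ new atoms would be selected. The algorithm must thus empty a neighborhood of the threshold before it can stop. This argument only suggests an upper bound on $\cn(\ep)$. Relation \eqref{eq:law} says that the bound is attained: it is the exact profile for which each selected atom brings, on average, one new atom to the threshold.

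Such a saturation is called \emph{marginal stability} in the physics of glasses, where it is mostly supported by simulations and heuristic arguments \cite{MW}. The closest predictions we know concern the diffusion of local fields in a spin glass \cite{EBBM} and the H\'ebraud--Lequeux model \cite{HL}, for which the formal expansions of \cite{SOB} give an analogue of our $1/k$ law. As for the methods, the Brownian structure of the correlations with nested residuals was observed by Fletcher and Rangan \cite{FR}. We use it to reduce the algorithm to a scalar Volterra equation, for which we prove a regularity estimate down to the scale of the random fluctuations. One step is an instance of the hole-filling idea of elliptic theory \cite{Wi}.

\smallskip

Several questions remain open. For $\ka\ge1$ we do not locate the collapse transition exactly, and close to it we only have the results in (1). We do not find the power of $\log N$ in $K$. Finally, our proof does not cover signals whose small coefficients have an energy of order $N$, nor structured dictionaries such as wavelet packets.

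\smallskip

The article is organized in two parts. Section \ref{sec:det} establishes the criticality of a deterministic dynamics, allowing for small perturbations. Section \ref{sec:proba} shows that the algorithm is such a perturbation, and proves the two theorems.

\section{Criticality of the deterministic dynamics}\label{sec:det}

\subsection{A discretely monitored diffusion}
Let $(X_t)_{t\in\R}$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|t-s|}$ and generator $\cl=\partial_y^2-y\partial_y$. We write $P$ for its law and $P_y$ for the law of the process started at $y$. The Gaussian form of the transitions gives $c=c(F)>0$ such that, for all $h>0$,
\begin{equation}\label{eq:elem}
P_F(|X_h|<F)\ge c,\qquad P_y(|X_h|\ge F)\ge c\quad\text{if }|y|\ge F.
\end{equation}
Consider $\al>0$ and times $0=t_0<t_1<\dots<t_K$. Set $\Delta_k=t_{k+1}-t_k$ for $k<K$, and $\Delta_K=0$. Let $\tau=\inf\{t_k;\,|X_{t_k}|\ge F\}$, and
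$$
Q_k=P(\tau>t_k),\quad \mu_k=P(\tau=t_k),\quad e_k=E[X_\tau^2;\tau=t_k],\quad G_k=\al-1+Q_k,
$$
with $Q_{-1}=1$. These quantities only depend on $t_0,\dots,t_k$. When $G_k>0$, we also put
$$
\bar\Delta_k=\frac12\log\Big(1+\frac{e_k}{G_k}\Big),\qquad \theta=\frac2{F^2},\qquad
\om_k=\theta\bar\Delta_k-\log\Big(1+\frac{\mu_k}{G_k}\Big).
$$
In Section \ref{sec:proba}, $t_k$ will be $\log(T_0/T_k)$, $\al$ will be close to $N/p$, and $pG_k$ will approximate the dimension of the residual space. The deterministic dynamics is $\Delta_k=\bar\Delta_k$, and we shall study its approximate solutions.

\begin{hypothesis}\label{hyp:clock}
For some $g\in(0,1)$ and $H,\delta>0$, we have $g\le t_1\le t_K\le H$, $G_K\ge g$, $\al\le1/g$, and for all $1\le i\le j\le K$,
\begin{equation}\label{eq:clock}
\Big|\sum_{k=i}^j(\Delta_k-\bar\Delta_k)\Big|\le\delta\Big(\sum_{k=i}^j\mu_k\Big)^{1/2}+\delta^2 .
\end{equation}
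\end{hypothesis}

In this section the constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, only depend on $F,g,H$. We assume that $\delta$ is smaller than such a constant. For $t\le t_K$, define
$$
v(t,y)=P(\tau\ge t\,|\,X_t=y),\quad \beta(t)=v(t,F),\quad M(t)=P(\tau\ge t,|X_t|<F),
$$
as well as $G(t)=\al-1+M(t)$ and $D(t)=P(\tau\ge t,|X_t|\ge F)$. Thus $v=1$ for $t\le0$, $G(t_k)=G_k$, $D(t_k)=\mu_k$, and $G(t)=G_k-D(t)$ on $(t_k,t_{k+1}]$.

\begin{lemma}\label{lem:local}
(i) For any sequence of times, $v(t,y)$ is a nonincreasing function of $|y|$. The law of $|X_\tau|$ given $\tau=t_k$ is stochastically smaller than that of $|X_0|$ given $|X_0|\ge F$. In particular $e_k\asymp\mu_k$.

\noindent(ii) Under Hypothesis \ref{hyp:clock}, for $1\le i\le j\le K$,
\begin{equation}\label{eq:blocks}
\delta^2+\sum_{k=i}^j\mu_k\asymp\delta^2+\sum_{k=i}^j\Delta_k ,
\end{equation}
and for $0\le k<K$ and $t\in(t_k,t_{k+1}]$,
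\begin{gather}
D(t)\le C\min\big(\beta(t)\sqrt{\Delta_k},\,\mu_{k+1}\big),\qquad|\om_{k+1}|\le C\mu_{k+1}\sqrt{\Delta_k},\label{eq:D}\\
\sqrt{\Delta_k}\le C(\beta(t)+\delta).\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
Let $t\in(t_k,t_{k+1}]$ and $h=t-t_k$. By reversibility,
\begin{equation}\label{eq:rec}
v(t,y)=E_y[v(t_k,X_h);|X_h|<F].
\end{equation}
Hence $v(t,\cdot)$ is even and log-concave, by induction and Pr\'ekopa's theorem. Given $\tau=t_k$, the density of $|X_\tau|$ is proportional to $v(t_k,\cdot)\vp$ on $[F,\infty)$, and (i) follows. Under Hypothesis \ref{hyp:clock} we get $\bar\Delta_k\asymp\mu_k$, so that \eqref{eq:clock} implies \eqref{eq:blocks}.

The bound $D(t)\le C\mu_{k+1}$ comes from \eqref{eq:elem}. Next, $v(t,\cdot)\vp$ is a mixture of Gaussian densities with means below $F$ and variance $1-e^{-2h}\le2h$. Therefore $y\mapsto e^{y^2/4h}v(t,F+y)\vp(F+y)$ is nonincreasing on $\R_+$. This gives $D(t)\le C\beta(t)\sqrt h$, and $0\le e_{k+1}-F^2\mu_{k+1}\le C\mu_{k+1}\sqrt{\Delta_k}$. In particular $\mu_{k+1}\le C\sqrt{\Delta_k}$, and expanding the logarithms in $\om_{k+1}$ completes \eqref{eq:D}.

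Finally, \eqref{eq:rec} and \eqref{eq:elem} yield $\beta(t)\ge c\beta(t_k)$. Set $\pi_k=\sqrt{\Delta_k}/(\beta(t_k)+\delta)$. From $\Delta_{k+1}\le C(\mu_{k+1}+\delta^2)\le C(\beta(t_{k+1})\sqrt{\Delta_k}+\delta^2)$ we obtain $\pi_{k+1}^2\le C(\pi_k+1)$. As $\pi_0\le\sqrt H$, the sequence $(\pi_k)$ is bounded, which proves \eqref{eq:step}.
\end{proof}

\subsection{Reduction to a Volterra equation}
Let $\zeta=\inf\{s\ge0;\,|X_s|\ge F\}$. For $|y|<F$ let $f_y$ be its density under $P_y$, and set $f=\int_{-F}^Ff_y\,\vp(y)dy$. If $X$ is run backwards from $X_t=y$, the constraints $|X_{t_k}|<F$ are satisfied automatically until it hits $\pm F$. The strong Markov property thus gives
\begin{equation}\label{eq:volt}
v(t,y)=E_y[\beta(t-\zeta)],\qquad M(t)=\int_0^\infty f(s)\beta(t-s)\,ds .
\end{equation}
In order to invert this relation, consider the even eigenfunctions of $-\cl$ on $(-F,F)$, normalized in $L^2(\vp(y)dy)$. Call the eigenpairs $(\la_l,\phi_l)_{l\ge1}$ for Dirichlet conditions and $(\ga_l,\tilde\phi_l)_{l\ge0}$ for Neumann conditions. Set
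$$
q(s)=\sum_{l\ge0}\tilde\phi_l(F)^2e^{-\ga_ls}=:\frac1{Q_0}+\sum_{l\ge1}q_le^{-\ga_ls},\qquad\nu=-q'.
$$
Convolutions are taken on $\R_+$, and a hat denotes a Laplace transform.

\begin{lemma}\label{lem:kernels}
(i) The function $f$ is decreasing, and $|f^{(i)}(s)|\le Cs^{-1/2-i}$ for $i=0,1,2$. The reverse inequalities hold, with other constants, on bounded intervals. For $0<y<F$,
\begin{equation}\label{eq:exit}
2\vp(F)f_{F-y}(s)=y|f'(s)|+O(y^2s^{-2}).
\end{equation}
(ii) We have $\ga_1>2\theta$, $q(s)\le C(1+s^{-1/2})$, and $|\nu^{(i)}(s)|\le Cs^{-3/2-i}e^{-2\theta s}$ for $i=0,1$.

\noindent(iii) We have $f*q=1$. If $\la>0$ and $U$ is the even solution of $\cl U=\la U$ with $U(0)=1$, then $\hat q(\la)=U(F)/(2\vp(F)U'(F))$.
\end{lemma}

\begin{proof}
Conjugation by $e^{y^2/4}$ turns $-\cl$ into $-\partial_y^2+y^2/4-1/2$. The classical asymptotics for regular Sturm--Liouville problems \cite[Chapter 1]{LS} then give, for $l\ge1$,
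$$
\la_l\asymp\ga_l\asymp l^2,\qquad|\phi_l'(F)|\asymp l,\qquad\|\phi_l''\|_\infty\le Cl^2,\qquad\|\tilde\phi_l\|_\infty\le C.
$$
Since $\la_l\int\phi_l\vp=-2\vp(F)\phi_l'(F)$, we have
$$
f_y(s)=-2\vp(F)\sum_l\phi_l'(F)\phi_l(y)e^{-\la_ls},\qquad f(s)=4\vp(F)^2\sum_l\frac{\phi_l'(F)^2}{\la_l}e^{-\la_ls}.
$$
This proves (i), using a Taylor expansion of $\phi_l$ at $F$ for \eqref{eq:exit}. The function $\tilde\phi_1'$ is a Dirichlet eigenfunction of $-\cl$ on $(0,F)$ with eigenvalue $\ga_1-1$. Hence $\ga_1-1\ge\pi^2/F^2-1/2$, and (ii) follows.

For (iii), $E_y[e^{-\la\zeta}]=U(y)/U(F)$ yields $\la\hat f(\la)=2\vp(F)U'(F)/U(F)$. By Green's formula, $(\la+\ga_l)\int U\tilde\phi_l\vp=2\vp(F)U'(F)\tilde\phi_l(F)$. The Neumann expansion of $U$ thus converges uniformly, and at $y=F$ it reads $U(F)=2\vp(F)U'(F)\hat q(\la)$. So $\hat f\hat q=1/\la$.
\end{proof}

\begin{lemma}\label{lem:inv}
Set $\Psi=Q_0^{-1}-\theta\sum_{l\ge1}q_l/(\ga_l-\theta)$. Let $\psi$ be integrable with compact support in $\R_+$, and assume that $q*\psi$ is the distribution function of a signed measure $\pi$ on $\R_+$. Then for all $t\le t_K$ and $\Gamma\in\R$,
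$$
\int\psi(s)\beta(t-s)ds=\int\psi(s)\Big[\frac{1-\al}{Q_0}+\Gamma\Psi e^{\theta s}\Big]ds-\int\big[\Gamma e^{\theta s}-G(t-s)\big]\pi(ds).
$$
\end{lemma}

\begin{proof}
Since $f*q=1$ we have $f*\pi=\psi$, so by \eqref{eq:volt} the left hand side equals $\int M(t-s)\pi(ds)$. Beyond the support of $\psi$, the measure $\pi$ has density $-\nu*\psi$, which is $O(e^{-2\theta s})$ at infinity. The identity $\hat\pi(\la)=\la\hat q(\la)\hat\psi(\la)$ therefore extends analytically to $\la=0$ and $\la=-\theta$, where $\la\hat q(\la)$ takes the values $1/Q_0$ and $\Psi$. It remains to write $M(t-s)=1-\al+\Gamma e^{\theta s}-[\Gamma e^{\theta s}-G(t-s)]$.
\end{proof}

\subsection{Before a small step}\label{sec:before}
Assume Hypothesis \ref{hyp:clock}. Fix $j\in\{1,\dots,K\}$ and a number $r$ such that
\begin{equation}\label{eq:r}
\max\big(\sqrt{\Delta_j},\,\delta\log(1/\delta)\big)\le r\le1/2 .
\end{equation}
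We look backwards from $t_j$, by setting for $s\ge0$
$$
b(s)=\beta(t_j-s),\quad B(s)=\int_0^s(b(\si)+r+\si)d\si,\quad R(s)=G_je^{\theta s}-G(t_j-s).
$$
The function $R$ measures the distance to the relation $G'=-\theta G$, which would hold if the steps were infinitesimal. The point of the next lemma is that $R$ is superlinear in $b$.

\begin{lemma}\label{lem:R}
For all $s\ge0$,
\begin{equation}\label{eq:apriori}
\int_0^sfb\le C(s+r^2),\qquad|R(s)|\le C(s+r^2)e^{\theta s}.
\end{equation}
For $r^2\le s\le2$, we have $B(s)\le Cs^{3/2}$ and
\begin{equation}\label{eq:R}
\int_0^s|R|\le C\big(B(s)^{4/3}+\delta s^{3/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
All the claims are trivial for $s\ge t_j$, since $t_j\ge g$. Let then $t=t_j-s\in(t_k,t_{k+1}]$ with $0\le k<j$. By \eqref{eq:blocks},
\begin{equation}\label{eq:mass}
P(t\le\tau\le t_j)=\sum_{i=k+1}^j\mu_i\le C(s+r^2).
\end{equation}
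The argument leading to \eqref{eq:volt} identifies $\int_0^sfb$ with $P(\tau>t_j,\max_{[t,t_j]}|X|\ge F)$. This is at most $P(\tau\ge t,\max_{[t,t_j]}|X|\ge F)$, hence at most $CP(\tau\ge t,|X_{t_j}|\ge F)$ by \eqref{eq:elem} and the strong Markov property. So \eqref{eq:mass} gives the first bound in \eqref{eq:apriori}, and the bound on $B$ follows from Lemma \ref{lem:kernels}(i).

Next, $\log(G_k/G_j)=\sum_{i=k+1}^j(\theta\bar\Delta_i-\om_i)$. Using \eqref{eq:clock}, \eqref{eq:mass} and the mean value theorem, we find $\xi\asymp1$ such that
\begin{equation}\label{eq:star}
R(s)-D(t)=G_je^{\theta s}-G_k=\xi\Big[\theta(t_{k+1}-t)+\sum_{i=k+1}^j\om_i\Big]+O(\delta\sqrt s+r^2).
\end{equation}
With \eqref{eq:D} and \eqref{eq:mass}, this completes \eqref{eq:apriori}.

Let now $s\ge r^2$, so that $B(s)\ge rs\ge r^3$. Integrating \eqref{eq:step} over $(t,t_j]$ gives
$$
(t_{k+1}-t)^{3/2}+\sum_{i=k+1}^j\Delta_i^{3/2}\le CB(s).
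$$
Hence $\mu_{k+1}$ and $t_{k+1}-t+D(t)$ are at most $CB(s)^{2/3}$. By \eqref{eq:D} and \eqref{eq:step}, the latter quantity is also at most $CB'(s)^2$, where $B'(s)=b(s)+r+s$, and $\sqrt{\Delta_k}\le CB'(s)$. Therefore
$$
t_{k+1}-t+D(t)+|\om_{k+1}|+r^2\le CB'(s)B(s)^{1/3}.
$$
Among the indices $i\ge k+2$, those with $\Delta_{i-1}\le\delta^2$ contribute at most $C\delta s\le CB(s)$ to $\sum|\om_i|$. The others satisfy $\mu_i\le C(\Delta_i+\Delta_{i-1})$, so that $|\om_i|\le C(\Delta_i^{3/2}+\Delta_{i-1}^{3/2})$, and they also contribute at most $CB(s)$. We have obtained
$$
|R(s)|\le C\big(B'(s)B(s)^{1/3}+B(s)+\delta\sqrt s\big).
$$
Relation \eqref{eq:R} follows by integration, because $s\le CB(s)^{1/3}$ and $\int_0^{r^2}|R|\le Cr^4$.
\end{proof}

We can now show that a small step has to be preceded by a long sequence of small steps, and that it determines the profile near the threshold.

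\begin{proposition}\label{prop:back}
Under Hypothesis \ref{hyp:clock} and \eqref{eq:r},
\begin{equation}\label{eq:lip}
B(s)\le Cs(r+s)\qquad\text{for }r^2\le s\le1.
\end{equation}
Moreover, for $r\le\ell\le\min(1,F)/2$,
\begin{equation}\label{eq:profile}
P(\tau>t_j,\,|X_{t_j}|\ge F-\ell)=G_j\frac{\ell^2}{F^2}+O\big(r\ell+\ell^3\log(1/\ell)\big).
\end{equation}
\end{proposition}

\begin{proof}
For $s\ge r^2$, set
$$
m(s)=\frac{B(s)}{s^{3/2}},\quad\tilde m(s)=\int_{r^2}^\infty m(\si)\min\Big(\frac\si s,\frac s\si\Big)\frac{d\si}\si,\quad\Lambda(s)=\int_s^\infty|f'|\,b .
$$
We have $r/\sqrt s+\sqrt s/2\le m(s)\le C(1+\sqrt s)$. Since $B$ increases, $m(s)\le Cm(s')$ whenever $s\le s'\le8s$. In particular $m(s)+m(2s)+m(4s)\le C\tilde m(s)\le C$ on $[r^2,1]$.

\smallskip\noindent\emph{Step 1: The flux at scale $s$.} We claim that, for $r^2\le s\le1$,
\begin{equation}\label{eq:flux}
\frac1s\int_0^{4s}fb\le C\tilde m(s)\qquad\text{and}\qquad|\Lambda(s)-\theta G_j|\le C\tilde m(s).
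\end{equation}
The first bound follows from \eqref{eq:apriori} on $[0,r^2]$ and an integration by parts in $\int_{r^2}^{4s}\si^{-1/2}dB(\si)$. For the second one, \eqref{eq:volt} gives
$$
G_j(e^{\theta h}-1)-R(h)=\int_0^\infty\big[f(\si-h)\1_{\{\si>h\}}-f(\si)\big]b(\si)d\si .
$$
Divide by $h$ and average over $h\in[s,2s]$. By \eqref{eq:R}, the left hand side becomes $\theta G_j+O(m(2s))$. On the right hand side, the averaged kernel differs from $|f'(\si)|\1_{\{\si>s\}}$ by $O(f(\si)/s)$ if $\si\le4s$, and by $O(s\si^{-5/2})$ otherwise. Both errors have an integral $O(\tilde m(s))$ against $b$, which proves the claim.

\smallskip\noindent\emph{Step 2: Smallness of $m$ at intermediate scales.} Let $r^2\le s_0\le s_1\le1$. Integrating by parts and using $|f'(\si)|\ge c\si^{-3/2}$ and \eqref{eq:flux}, we get
\begin{equation}\label{eq:hole}
\int_{s_0}^{s_1}m\,\frac{d\si}\si\le C\big[m(s_0)+\sqrt{s_1}+\Lambda(s_0)-\Lambda(s_1)\big]\le C\big[\tilde m(s_0)+\tilde m(s_1)\big].
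\end{equation}
The choice $s_0=r^2$, $s_1=1$ and Fubini's theorem show that $\int_{r^2}^1\tilde m\,d\si/\si\le C$. Let $A\ge4$ with $Ar^2\le1/A$. There are then $s_0\in[r^2,Ar^2]$ and $s_1\in[2/A,1]$ at which $\tilde m\le C/\log A$. Applying \eqref{eq:hole} to these two points, and since $m(s)\le C\int_s^{2s}m\,d\si/\si$, we obtain
\begin{equation}\label{eq:small}
m(s)\le C/\log A\qquad\text{for }Ar^2\le s\le1/A .
\end{equation}
This statement is void, hence also true, if $Ar^2>1/A$.

\smallskip\noindent\emph{Step 3: Inversion.} For $r^2\le s\le1$, let $\psi_s$ be the symmetric triangular probability density on $[s,2s]$. The associated measure $\pi$ has density $q*\psi_s'$. This density is $O(s^{-3/2})$ everywhere, and equals $-\nu(\si)+O(s\si^{-5/2}e^{-2\theta\si})$ for $\si\ge4s$. Set $\Pi=(1-\al)/Q_0+G_j\Psi$. Lemma \ref{lem:inv} with $t=t_j$ and $\Gamma=G_j$ gives
$$
\int\psi_sb=\Pi+\int_s^\infty R\nu+O\Big(s+s^{-3/2}\int_0^{4s}|R|+s\int_{4s}^\infty|R|\,\si^{-5/2}e^{-2\theta\si}d\si\Big).
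$$
For $s=r^2$, \eqref{eq:apriori} shows that the left hand side and the error are $O(r)$, so
\begin{equation}\label{eq:zero}
\Pi+\int_{r^2}^\infty R\nu=O(r).
\end{equation}
Subtracting this from the previous relation yields
$$
\int\psi_sb\le C\Big(r+s+\int_{r^2}^1|R(\si)|\,\si^{-3/2}\min(1,s/\si)\,d\si\Big).
$$
The right hand side is nondecreasing in $s$. Moreover $\int_{r^2}^s\psi_{s'}(\si)ds'\ge1/2$ for $2r^2\le\si\le s$, and $B(2r^2)\le Cr^3$. Hence $B(s)/s$ satisfies the same bound. We now integrate by parts and insert \eqref{eq:R}, whose last term contributes $C\delta\log(1/r)\le Cr$. We end up with
\begin{equation}\label{eq:boot}
\sqrt s\,m(s)\le C\Big(r+s+\int_{r^2}^1\sqrt\si\,m(\si)^{4/3}\min(1,s/\si)\frac{d\si}\si\Big).
\end{equation}

\smallskip\noindent\emph{Step 4: Proof of \eqref{eq:lip}.} Let $m_0(s)=(r^2/s)^{2/5}+s^{2/5}$ and $\Theta=\max_{[r^2,1]}m/m_0$. Since $1/2\pm2/5\in(0,1)$,
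$$
r+s+\int_{r^2}^1\sqrt\si\,m_0(\si)\min(1,s/\si)\frac{d\si}\si\le C\sqrt s\,m_0(s).
$$
By \eqref{eq:small}, $m^{4/3}\le C(\log A)^{-1/3}\Theta m_0$ on $[Ar^2,1/A]$, while $m^{4/3}\le CA^{2/5}m_0$ on the rest of $[r^2,1]$. Thus \eqref{eq:boot} implies $\Theta\le C(\log A)^{-1/3}\Theta+CA^{2/5}$, and a large enough $A$ gives $\Theta\le C$. Consequently
$$
\sqrt\si\,m(\si)^{4/3}\le C\big(r(r^2/\si)^{1/30}+\si^{31/30}\big).
$$
A second application of \eqref{eq:boot} now gives $\sqrt s\,m(s)\le C(r+s)$, which is \eqref{eq:lip}.

\smallskip\noindent\emph{Step 5: Proof of \eqref{eq:profile}.} Step 4 implies $\tilde m(\ell^2)\le C(r/\ell+\ell)$. By \eqref{eq:volt}, the probability to be computed is
$$
2\int_0^\ell\vp(F-y)\int_0^\infty f_{F-y}(\si)b(\si)\,d\si\,dy .
$$
The range $\si\le\ell^2$ contributes at most $\int_0^{\ell^2}fb\le C(r\ell+\ell^3)$, by \eqref{eq:flux}. According to \eqref{eq:exit}, the other range contributes
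$$
(1+O(\ell))\Big[\frac{\ell^2}2\Lambda(\ell^2)+O\Big(\ell^3\int_{\ell^2}^\infty\frac{b(\si)}{\si^2}d\si\Big)\Big].
$$
Here $\Lambda(\ell^2)=\theta G_j+O(r/\ell+\ell)$ by \eqref{eq:flux}, and the last integral is $O(r/\ell^2+\log(1/\ell))$ by \eqref{eq:lip}. Since $\theta=2/F^2$, the proof is complete.
\end{proof}

\subsection{After a small step}
Under two sign conditions, a small step also announces the end of the dynamics.

\begin{proposition}\label{prop:forward}
Assume Hypothesis \ref{hyp:clock}, together with
\begin{equation}\label{eq:stab}
\om_k\ge0\quad(1\le k\le K),\qquad G_0\,q(t_K-t_1)\ge1+g .
\end{equation}
Then $t_K-t_j\le C\max(\sqrt{\Delta_j},\delta\log(1/\delta))$ for all $0\le j\le K$.
\end{proposition}

\begin{proof}
Call $r$ the maximum. Since $t_K\le H$, we may assume that $r$ is smaller than any given constant. Then $j\ge1$, and the notations of Section \ref{sec:before} apply. Let $j<k\le K$ and $h=t_k-t_j$.

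\smallskip\noindent\emph{Step 1: Lower bound on $G_k$.} We apply Lemma \ref{lem:inv} with $t=t_k$, $\Gamma=G_je^{-\theta h}$ and $\psi=f\1_{[0,h]}$. Since $q*\psi=1$ on $(0,h]$, the measure $\pi$ consists of a unit mass at $0$ and of the density $-\nu*\psi$ on $(h,\infty)$. As $\beta\ge0$, we obtain
\begin{equation}\label{eq:W}
G_je^{-\theta h}-G_k\le\int_0^hf(h-u)W(u)du,
\end{equation}
where $W(u)=\frac{1-\al}{Q_0}+G_j\Psi e^{-\theta u}+\int_0^\infty R(\si)\nu(\si+u)d\si$. Set $\nu_u(\si)=e^{-\theta u}\nu(\si)-\nu(\si+u)$, and notice that $0\le\nu_u\le\nu$ because $\ga_1>\theta$. Subtracting $e^{-\theta u}$ times \eqref{eq:zero}, and using \eqref{eq:apriori} on $[0,r^2]$,
$$
W(u)\le(1-e^{-\theta u})\frac{1-\al}{Q_0}-\int_{r^2}^\infty R\nu_u+C\Big(r+\frac{r^2}{\sqrt u}\Big).
$$
Let $s_*=t_j-t_1$. We claim that, for all $\si\ge0$,
$$
R(\si)\ge G_0\big(e^{\theta(\si-s_*)}-1\big)_+-C(\delta\sqrt\si+r^2)e^{\theta\si}.
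$$
For $\si\le s_*$ this follows from \eqref{eq:star} and $\om_i\ge0$. For $\si\ge s_*$ we have $R(\si)\ge G_je^{\theta\si}-G_0$, and \eqref{eq:star} at $t=t_1$ gives $G_je^{\theta s_*}\ge G_0-C(\delta\sqrt{s_*}+r^2)$. The claim follows.

The integral of the error term against $\nu$ over $(r^2,\infty)$ is $O(r)$, and so is that of the main term over $(0,r^2)$. Furthermore,
\begin{align*}
\int_{s_*}^\infty\big(e^{\theta(\si-s_*)}-1\big)\nu_u(\si)d\si&=\theta\sum_{l\ge1}q_le^{-\ga_ls_*}\frac{e^{-\theta u}-e^{-\ga_lu}}{\ga_l-\theta}\\
&\ge(1-e^{-\theta u})\Big(q(s_*+u)-\frac1{Q_0}\Big),
\end{align*}
since each quotient is at least $ue^{-\ga_lu}$. Recall that $1-\al+G_0=Q_0$ and $s_*+u\le t_K-t_1$. By \eqref{eq:stab} we get $W(u)\le-g(1-e^{-\theta u})+C(r+r^2/\sqrt u)$. Inserting this in \eqref{eq:W} and taking logarithms,
\begin{equation}\label{eq:fw}
\log(G_j/G_k)\le\theta h-ch^{3/2}+C(r\sqrt h+r^2).
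\end{equation}

\smallskip\noindent\emph{Step 2: Conclusion.} On the other hand, $\log(G_j/G_k)=\sum_{i=j+1}^k(\theta\bar\Delta_i-\om_i)$ and $\sum_{i=j+1}^k\Delta_i=h+\Delta_k-\Delta_j$. Combining \eqref{eq:fw} with \eqref{eq:clock}, \eqref{eq:blocks} and \eqref{eq:D}, and absorbing a term $C\delta\sqrt{\Delta_k}$ in the left hand side, we find
\begin{equation}\label{eq:ind}
\Delta_k+h^{3/2}\le C(r\sqrt h+r^2)+C(h+\Delta_k+\delta^2)\max_{j\le i<k}\sqrt{\Delta_i}.
\end{equation}
Let $L=Ar$, where $A$ is a large constant and $r$ is so small that $L$ is small. We show by induction on $k\ge j$ that $t_k-t_j\le L/2$ and $\Delta_k\le L^{5/4}$. This is clear for $k=j$. If it holds up to $k-1$, then $h\le L$, and \eqref{eq:ind} gives $\Delta_k+h^{3/2}\le CL^{3/2}(A^{-1}+L^{1/8})\le(L/2)^{3/2}$. The induction is complete, and $t_K-t_j\le Ar$.
\end{proof}

The following estimates will serve to check \eqref{eq:stab}. They hold for any sequence of times.

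\begin{lemma}\label{lem:check}
(i) If $G_k>0$, and if $F\le1$ or $\beta(t_k)F^3\vp(F)\le G_k$, then $\om_k\ge0$.

\noindent(ii) Let $F\ge1$ and $h_F=(32F)^{-2}$. Then, for an absolute constant $C_0$,
$$
q(h_F)\ge\frac F{8\vp(F)},\qquad E[X_\tau^2;\,t_1\le\tau\le t_1+h_F]\le C_0F\vp(F).
$$
\end{lemma}

\begin{proof}
(i) Set $V(y)=2\beta(t_k)G_k^{-1}\int_F^y\vp$. Since $v(t_k,\cdot)\le\beta(t_k)$ on $[F,\infty)$, there is $F'\in[F,\infty]$ with $\mu_k/G_k=V(F')$, and $e_k/G_k\ge\int_F^{F'}y^2dV(y)$. We need $(1+\mu_k/G_k)^{F^2}\le1+e_k/G_k$, so it suffices to show that $F^2(1+V(y))^{F^2-1}\le y^2$ for $y\ge F$. This is obvious if $F\le1$. Otherwise $y\vp(y)$ decreases on $[F,\infty)$, and our assumption gives $F^2V(y)\le2\log(y/F)$, which is enough.

(ii) With $U$ as in Lemma \ref{lem:kernels}, $\varrho=U'/U$ solves $\varrho'=\la+y\varrho-\varrho^2$ and $\varrho(0)=0$. By comparison, $\sqrt\la\tanh(F\sqrt\la)\le\varrho(F)\le F+\sqrt\la$. Hence $1/4\le\sqrt\la\,\vp(F)\hat q(\la)\le1$ for $\la\ge F^2$. As $q$ decreases, this implies $\vp(F)q(s)\le2/\sqrt s$ for $s\le F^{-2}$, and then
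$$
\frac1{4F}\le\vp(F)\hat q(F^2)\le4\sqrt{h_F}+\frac{\vp(F)q(h_F)}{F^2}.
$$
This is the first bound. Next, given $\tau\in[t_1,t_1+h_F]$ and $X_\tau$, we have $|X_{t_1+h_F}|\ge e^{-h_F}|X_\tau|$ with probability at least $1/2$. The expectation is thus at most $2e^{2h_F}E[X_0^2;|X_0|\ge Fe^{-h_F}]\le C_0F\vp(F)$.
\end{proof}

\section{Probabilistic analysis of the algorithm}\label{sec:proba}

We now assume Hypothesis \ref{hyp:model} and take $N$ large. Constants may also depend on $\ka$ and $C_x$.

\subsection{Comparison with the deterministic dynamics}
Let us first remove the signal from the problem. Given $a_j$, the variable $\langle a_j,z\rangle$ is Gaussian with mean $x_j\|a_j\|^2$ and variance at most $(1+C_x)\|a_j\|^2$. Besides, $\min_j\|a_j\|\ge0.9$ and $T_0\le C$ up to an exponentially small probability. Hence $I\subset J_0$ with probability at least $1-N^{-2}$. We may therefore modify the algorithm by putting $I$ into $S_1$ in any case. From now on $J_0$ only denotes the other atoms selected at step $0$, and we discard the exponentially unlikely event $J_0=\emptyset$. Notice that $|I|=o(N)$.

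Next, let $\PP_0$ be the law under which $w+\sum_{j\notin I}x_ja_j$ keeps its distribution, but is independent of the atoms. With respect to the product of its marginals, the density of a Gaussian pair with correlation $\rho$ has second moment $(1-\rho^2)^{-1}$. Applying this to each of the $N$ coordinates, we see that $d\PP/d\PP_0$ has second moment $(1+\sum_{j\notin I}x_j^2/N)^N\le e^{\ce}$. We call \emph{negligible} an event whose $\PP_0$-probability is at most $e^{-5\ce}$. By the Cauchy--Schwarz inequality, its true probability is at most $N^{-2}$.

We shall use the notations of Section \ref{sec:det} with
$$
t_k=\log(T_0/T_k)\in[0,\infty],\qquad p'=p-|I|,\qquad\al=(N-|I|)/p'\longrightarrow1/\ka .
$$
We also set $A_k=p-|S_{k+1}|$ and $d_k=N-|S_{k+1}|$, with $A_{-1}=p'$ and $d_{-1}=N-|I|$, and
$$
\rho_j(k)=\sqrt N\,\frac{\langle a_j,n_k\rangle}{\|n_k\|},\qquad E_k=\sum_{j\in J_k}\rho_j(k)^2 .
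$$
Let $\cf_k$ be generated by $z$, the sets $J_0,\dots,J_{k-1}$ and the atoms indexed by $I\cup S_k$. Then $t_0,\dots,t_k$, and thus $Q_k,\mu_k,e_k$, are $\cf_k$-measurable.

\begin{proposition}\label{prop:exact}
The following holds under $\PP_0$, on the event $\{k\le K,\,t_k<\infty\}$.

\noindent(i) Given $\cf_k$, the variables $\rho_j(k)$, $j\notin I\cup S_k$, are i.i.d., with the law of $X_{t_k}$ given $\tau\ge t_k$.

\noindent(ii) If $d_k\le0$, then $n_{k+1}=0$. If $d_k\ge1$ and $k\ge1$, then $e^{2\Delta_k}=1+E_k/\chi_k$, where, given $\cf_k$ and the $\rho_j(k)$, the variable $\chi_k$ is a chi-square with $d_k$ degrees of freedom. If $d_0\ge1$, then $e^{2\Delta_0}\ge1+E_0/\chi_0$, where $\chi_0$ has $d_0+|I|$ degrees of freedom.
\end{proposition}

\begin{proof}
Fix candidate values for $J_0,\dots,J_{k-1}$. Together with $z$ and the corresponding atoms, they determine $n_0,\dots,n_k$. The event that the algorithm produces these values constrains each remaining atom separately, through the condition $|\rho_j(l)|<F$ for all $l<k$. The projections being nested, $\langle n_l,n_{l'}\rangle=\|n_{l'}\|^2$ for $l\le l'$. Before conditioning, $(\rho_j(l))_{l\le k}$ is therefore Gaussian with covariance $e^{-|t_l-t_{l'}|}$. This proves (i).

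The first claim in (ii) holds because the atoms are in general position. Let $k\ge1$ and $J_k\ne\emptyset$. All of $n_0,\dots,n_k$ belong to the span of $z$ and $\{a_j;\,j\in S_k\}$. The components of the vectors $\sqrt Na_j$, $j\in J_k$, orthogonal to this span thus form a matrix $Z$ with $N-|S_k|-1$ rows, whose entries are conditionally i.i.d. standard Gaussian. With $\rho=(\rho_j(k))_{j\in J_k}$,
$$
e^{-2\Delta_k}=\min_y\big\{(1-\rho^\top y)^2+\|Zy\|^2\big\}=\big(1+\rho^\top(Z^\top Z)^{-1}\rho\big)^{-1}.
$$
By rotation invariance, $\|\rho\|^2/\rho^\top(Z^\top Z)^{-1}\rho$ is distributed as the squared distance from one column of $Z$ to the span of the others. This is a chi-square with $d_k$ degrees of freedom. For $k=0$ we apply the same computation without the atoms of $I$, which can only increase $\|n_1\|$.
\end{proof}

\begin{proposition}\label{prop:conc}
Fix $H>0$, and then a small enough $g>0$. There is a constant $C_*$ such that, with $\delta=C_*\sqrt{\ce/N}$, the following holds outside a negligible event.

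\noindent(i) If $k\le K$ and $t_k\le H$, then $|A_k/p'-Q_k|=|d_k/p'-G_k|\le\delta$.

\noindent(ii) Inequality \eqref{eq:clock} holds whenever $1\le i\le j\le K$, $t_j\le H$ and $G_j\ge g$.

\noindent(iii) If $t_K\le H$, then Hypothesis \ref{hyp:clock} is satisfied, and $\Delta_k\ge c/N$ for all $k<K$.
\end{proposition}

\begin{proof}
Set $\delta_0=\sqrt{\ce/N}$ and $V_{ij}=\sum_{k=i}^j\mu_k\le1$. If $t_k\le H$, then $Q_k\ge P(\max_{[0,H]}|X|<F)\ge c$.

Let $Y_k$ stand for either $|J_k|$ or $E_k$, and let $\bar Y_k$ be its conditional mean given $\cf_k$. By Proposition \ref{prop:exact} and Lemma \ref{lem:local}(i), $Y_k$ is conditionally a sum of at most $p$ independent terms, each of which is nonzero with probability at most $C\mu_k$ and then has uniformly bounded exponential moments. The conditional mean of $e^{\la(Y_k-\bar Y_k)}$ is thus at most $e^{Cp\la^2\mu_k}$ for $|\la|\le1/4$. Consider bounded $\cf_k$-measurable weights $\xi_k$, which vanish unless $k\le K$ and $t_k\le H$. We apply Markov's inequality to the resulting exponential supermartingales, with a union bound over $i,j\le p$ and over $O(\log N)$ dyadic values of $\pm\la$. Outside a negligible event we obtain, for all $i\le j\le K$ with $t_j\le H$,
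\begin{equation}\label{eq:bern}
\frac1p\Big|\sum_{k=i}^j\xi_k(Y_k-\bar Y_k)\Big|\le C\big(\delta_0\sqrt{V_{ij}}+\delta_0^2\big).
\end{equation}
Similarly, we may assume that each $\chi_k$ is within $CN\delta_0$ of its number of degrees of freedom.

For $Y_k=|J_k|$ we have $\bar Y_k=A_{k-1}\mu_k/Q_{k-1}$, hence $(Y_k-\bar Y_k)/Q_k=A_{k-1}/Q_{k-1}-A_k/Q_k$. So \eqref{eq:bern} with $\xi_k=1/Q_k$ proves (i), with $C\delta_0$ in place of $\delta$.

For $Y_k=E_k$ we now have $\bar Y_k=A_{k-1}e_k/Q_{k-1}=p'e_k(1+O(\delta_0))$. If $k\ge1$ and $G_k\ge g$, then also $\chi_k=p'G_k(1+O(\delta_0))$. Put $y_k=E_k/\chi_k$ and $\bar y_k=e_k/G_k$. Using \eqref{eq:bern} with $\xi_k=G_k^{-1}\1_{\{G_k\ge g\}}$, we get
$$
\Big|\sum_{k=i}^j(y_k-\bar y_k)\Big|\le C\big(\delta_0\sqrt{V_{ij}}+\delta_0^2\big)
$$
under the conditions of (ii). In particular $|y_k-\bar y_k|\le C\delta_0$, so that $2(\Delta_k-\bar\Delta_k)$ differs from $y_k-\bar y_k$ by at most $C\delta_0(y_k+\bar y_k)$. The sum of these errors is at most $C\delta_0(V_{ij}+\delta_0^2)$, and (ii) follows.

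Finally, suppose that $t_K\le H$, and let $L=|I|+CN\delta_0=o(N)$. For $k<K$ we have $\chi_k\le d_k+L$, hence
$$
e^{2\Delta_k}\ge1+\frac{F^2|J_k|}{d_k+L}\ge\Big(\frac{d_{k-1}+L}{d_k+L}\Big)^{\min(1,F^2)}.
$$
The first inequality gives $\Delta_k\ge c/N$, and also $t_1\ge c$ since $|J_0|\sim p\mu_0$. The product of the second ones gives $d_K=d_{K-1}\ge cN$, and so $G_K\ge c$ by (i). These constants do not depend on $g$, which proves (iii).
\end{proof}

\subsection{General case: criticality for every $F$}

\begin{theorem}\label{thm:A}
Assume Hypothesis \ref{hyp:model}, and let $F>0$ and $\eta\in(0,1)$. There are constants $c,C>0$ such that, for $N$ large and with probability at least $1-1/N$, either $T_f<\eta T_0$ or both of the following hold.

\noindent(i) We have $K\ge c/r_N$, and
$$
\frac{T_k}{T_f}-1\ge\frac c{k+1}\qquad\text{for }0\le k\le c/r_N .
$$
(ii) With $d=N-|S_K|$ and $\cn(\ep)$ defined by \eqref{eq:law},
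$$
\Big|\frac{\cn(\ep)}{d\,\ep^2}-1\Big|\le C\Big(\ep\log\frac1\ep+\frac{r_N}\ep\Big)\qquad\text{for all }\ep\in[r_N,1/2].
$$
\end{theorem}

\begin{remark}
The constant $1$ in (ii) is the critical one, in the following sense. One atom selected at the threshold advances $t_k$ by about $F^2/(2d)$. According to (ii), the variables $|\rho_j|$ have a density vanishing at $F$ with slope $2d/F^2$, and this slope is the number of atoms which reach the threshold per unit of time. The product of these two quantities is $1$. In an orthonormal basis, the analogous product is the derivative of the scalar map of \cite{LMRT} at its largest fixed point, which equals $1$ only for $F=F_c$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Take $H=\log(1/\eta)$, so that $T_f\ge\eta T_0$ means $t_K\le H$. By Proposition \ref{prop:conc} we may then assume Hypothesis \ref{hyp:clock}. Since $\Delta_K=0$, Proposition \ref{prop:back} applies with $j=K$ and $r=\delta\log(1/\delta)\asymp r_N$.

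\smallskip\noindent\emph{Step 1: Number of steps.} Let $r\le s\le g/2$. The times $t_k$ cut $[t_K-2s,t_K-s]$ into $n$ intervals, of lengths $\ell_1,\dots,\ell_n$. By \eqref{eq:step} and \eqref{eq:lip}, $\sum\ell_i^{3/2}\le CB(2s)\le Cs^2$. H\"older's inequality gives
$$
s=\sum\ell_i\le n^{1/3}(Cs^2)^{2/3},
$$
that is $n\ge c/s$. Thus at least $c/s$ indices $k$ satisfy $t_K-t_k\ge s$. Since $T_k/T_f=e^{t_K-t_k}$, (i) follows by taking for $s$ a small multiple of $1/(k+1)$.

\smallskip\noindent\emph{Step 2: Final profile.} Given $\{K=k\}$ and $\cf_k$, Proposition \ref{prop:exact} shows that the $A_K$ remaining correlations are i.i.d. under $\PP_0$, with the law of $X_{t_K}$ given $\tau>t_K$. So $\cn(\ep)$ is binomial. If $r\le F\ep\le\min(1,F)/2$, then by \eqref{eq:profile} and Proposition \ref{prop:conc}(i) its mean is
$$
\frac{A_K}{Q_K}\Big[G_K\ep^2+O\Big(r\ep+\ep^3\log\frac1\ep\Big)\Big]=d\,\ep^2\Big[1+O\Big(\frac r\ep+\ep\log\frac1\ep\Big)\Big].
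$$
By Bernstein's inequality, outside a negligible event, $\cn(\ep)$ is within $C(\ep\sqrt{N\ce}+\ce)\le CNr\ep$ of this mean for all such $\ep$ in a grid of mesh $1/N$. The bound extends to the whole range by monotonicity. For the other values of $\ep\in[r_N,1/2]$, the claim reduces to $\cn(\ep)\le CN\ep^2$, which follows from monotonicity and $\cn\le p$.
\end{proof}

\subsection{Stable case: $\ka<1$ or $F$ large}

\begin{theorem}\label{thm:B}
There is an absolute constant $c_0>0$ with the following property. Assume Hypothesis \ref{hyp:model} and one of the conditions
$$
\text{(a)}\ \ \ka<1\ \text{ and }\ F>0,\qquad\qquad\text{(b)}\ \ F\ge1\ \text{ and }\ \ka F^3\vp(F)\le c_0 .
$$
Then there are $c,C>0$ such that, for $N$ large and with probability at least $1-1/N$,
$$
T_f\ge cT_0,\qquad\frac{T_k}{T_f}-1\le C\Big(\frac1{k+1}+r_N\Big)\quad(0\le k\le K),\qquad K\le CNr_N .
$$
\end{theorem}

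\begin{remark}
Together, the two theorems give $T_k/T_f-1\asymp1/k$ for $1\le k\le c/r_N$, and $c/r_N\le K\le CNr_N$. In particular $K=N^{1/2+o(1)}$ as soon as $\ce=N^{o(1)}$.

Some condition like (b) is needed. If $\ka P(|X_0|\ge F)>1$, then Proposition \ref{prop:conc}(i) gives $d_0<0$ with high probability, so that $T_f=0$. For large $\ka$ this happens when $F^2\le2\log\ka-\log\log\ka-C$, whereas (b) holds when $F^2\ge2\log\ka+3\log\log\ka+C$, with $C$ absolute. The interval of values of $F$ between these two regimes has a length which tends to $0$ as $\ka\to\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:B}]
\emph{Step 1: A bound on the residual.} Let $g'=(1-\ka)/2$ in case (a) and $g'=1/4$ in case (b). Fix $S$ with $|S|\le(1-g')N$. Given the atoms, the squared distance from $z$ to the span of $\{a_j;\,j\in S\}$ is a noncentral chi-square with at least $g'N$ degrees of freedom. For small $\eta$, it is below $\eta N$ with probability at most $(e\eta/g')^{g'N/2}$. We take a union bound over the $2^p$ sets $S$, and use $\|z\|^2\le CN$. This provides $H$ such that, up to an exponentially small probability,
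\begin{equation}\label{eq:union}
|S_k|\le(1-g')N\quad\Longrightarrow\quad t_k\le H .
\end{equation}
We work on this event, and on that of Proposition \ref{prop:conc} for this $H$ and a small $g$.

\smallskip\noindent\emph{Step 2: Case (a).} Here $|S_K|\le p\le(1-g')N$, so $t_K\le H$. We have $G_0q\ge G_0/Q_0\ge\al\ge1+g$. By Lemma \ref{lem:local}(i), $G_k\ge Q_k\ge\beta(t_k)Q_0$. If $F\ge1$, then $F^3\vp(F)<1/2<Q_0$. Lemma \ref{lem:check}(i) thus gives $\om_k\ge0$ for every $F$, and \eqref{eq:stab} holds.

\smallskip\noindent\emph{Step 3: Case (b).} For $N$ large, $F^3\vp(F)\le2c_0\al$. We show by induction on $j\in\{1,\dots,K\}$ that $t_j\le H$ and $t_j-t_1\le h_F$, provided $c_0$ is small. Since $\mu_0\le2\vp(F)/F$, we have $G_0\ge\al/2$. Hence $d_0\ge N/4$, and \eqref{eq:union} settles the case $j=1$. If the property holds at $j$, then Lemma \ref{lem:check}(ii) yields
$$
G_j\ge\al-(2+C_0)\frac{\vp(F)}F\ge\frac\al2,\qquad\sum_{k=1}^j\bar\Delta_k\le\frac{C_0F\vp(F)}\al\le\frac{h_F}2 .
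$$
For $j<K$, the first inequality gives $d_j\ge N/4$ and so $t_{j+1}\le H$. The second one and \eqref{eq:clock} give $t_{j+1}-t_1\le h_F$. The induction is complete. Now $G_K\ge\al/2\ge F^3\vp(F)$, and
$$
G_0\,q(t_K-t_1)\ge\frac{\al F}{16\vp(F)}\ge\frac1{32c_0}\ge2 .
$$
By Lemma \ref{lem:check}, \eqref{eq:stab} holds again.

\smallskip\noindent\emph{Step 4: Conclusion.} In both cases $T_f\ge e^{-H}T_0$, and Proposition \ref{prop:forward} applies. With $s_k=t_K-t_k$, it states that $s_k\le C\max(\sqrt{s_k-s_{k+1}},r_N)$ for $k<K$. As long as $s_k>Cr_N$, we therefore have $s_{k+1}\le s_k-cs_k^2$, and so $1/s_{k+1}\ge1/s_k+c$. It follows that
$$
s_k\le C\Big(\frac1{k+1}+r_N\Big)\qquad\text{for all }k\le K,
$$
which is the announced bound on $T_k/T_f=e^{s_k}$. After $\lceil1/r_N\rceil$ steps we have $s_k\le Cr_N$, and by Proposition \ref{prop:conc}(iii) each further step decreases $s_k$ by at least $c/N$. Hence $K\le\lceil1/r_N\rceil+CNr_N\le CNr_N$.
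\end{proof}

\begin{thebibliography}{99}

\bibitem{AFS} A. Azzalini, M. Farge, K. Schneider: Nonlinear wavelet thresholding: a recursive method to determine the optimal denoising threshold. {\it Appl. Comput. Harmon. Anal.} {\bf 18}, 177--185 (2005).

\bibitem{CW} R. Coifman, M. Wickerhauser: Adapted waveform de-noising for medical signals and images. {\it IEEE Eng. Med. Biol. Mag.} {\bf 14}, 578--586 (1995).

\bibitem{DTDS} D. Donoho, Y. Tsaig, I. Drori, J.-L. Starck: Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. {\it IEEE Trans. Inform. Theory} {\bf 58}, 1094--1121 (2012).

\bibitem{EBBM} P. Eastham, R. Blythe, A. Bray, M. Moore: Mechanism for the failure of the Edwards hypothesis in the Sherrington--Kirkpatrick spin glass. {\it Phys. Rev. B} {\bf 74}, 020406 (2006).

\bibitem{FR} A. Fletcher, S. Rangan: Orthogonal matching pursuit: a Brownian motion analysis. {\it IEEE Trans. Signal Process.} {\bf 60}, 1010--1021 (2012).

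\bibitem{HP} L. Hadjileontiadis, S. Panas: Separation of discontinuous adventitious sounds from vesicular sounds using a wavelet based filter. {\it IEEE Trans. Biomed. Eng.} {\bf 44}, 1269--1281 (1997).

\bibitem{HL} P. H\'ebraud, F. Lequeux: Mode-coupling theory for the pasty rheology of soft glassy materials. {\it Phys. Rev. Lett.} {\bf 81}, 2934--2937 (1998).

\bibitem{Jo} A. Joseph: Variable selection in high dimensions with random designs and orthogonal matching pursuit. arXiv:1109.0730 (2011).

\bibitem{LMRT} C. Lacaux, A. Muller, R. Ranta, S. Tindel: Convergence and performances of the peeling wavelet denoising algorithm. arXiv:0911.4097 (2009). Revised version: {\it Metrika} {\bf 77}, 509--537 (2014).

\bibitem{LS} B. Levitan, I. Sargsjan: {\it Sturm--Liouville and Dirac operators.} Kluwer (1991).

\bibitem{MW} M. M\"uller, M. Wyart: Marginal stability in structural, spin, and electron glasses. {\it Annu. Rev. Condens. Matter Phys.} {\bf 6}, 177--200 (2015).

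\bibitem{RHLW} R. Ranta, C. Heinrich, V. Louis-Dorr, D. Wolf: Interpretation and improvement of an iterative wavelet-based denoising method. {\it IEEE Signal Process. Lett.} {\bf 10}, 239--241 (2003).

\bibitem{SOB} P. Sollich, J. Olivier, D. Bresch: Aging and linear response in the H\'ebraud--Lequeux model for amorphous rheology. {\it J. Phys. A} {\bf 50}, 165002 (2017).

\bibitem{Wi} K.-O. Widman: H\"older continuity of solutions of elliptic systems. {\it Manuscripta Math.} {\bf 5}, 299--308 (1971).

\end{thebibliography}
\end{document}
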